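\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\col}{\mathrm{col}}

\title{The Exact Decay of Initialization Bias in High-Dimensional\\ Population Spherical $K$-means on Uniform Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On uniform data, one step of spherical $K$-means returns nearly the templates it was given, provided there are many of them and they are suitably spread. We determine how long this lasts for the population algorithm in high dimension. For $K$ i.i.d.\ uniform templates in dimension $d$, with $K\to\infty$ and $K/d\to\gamma<\infty$, the correlation of every template with its initial value after $\tau K/(2\log K)$ iterations converges to an explicit functional of the Marchenko--Pastur law. For $\gamma>0$ this limit is strictly decreasing in $\tau$, so perfect alignment ends on the time scale $K/\log K$. If $K\leq d+1$, the formula holds uniformly over all iterations, and with high probability the templates converge to a regular simplex. For $K=d$, their final correlation with the initialization tends to $8/(3\pi)$. We also construct nearly orthogonal cyclic templates whose correlation with the initialization tends to one after one step and to zero at convergence. The proofs show that, for these initializations, the algorithm gradually whitens the template matrix.
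\end{abstract}

\section{Introduction}

An iterative estimator applied to uninformative data can hand its initial hypothesis back to the researcher as a finding. This form of confirmation bias is a known hazard in cryogenic electron microscopy~\cite{Hen}. A natural remedy is to keep iterating, in the hope that the starting point will be forgotten. To judge this remedy, one must know how many iterations it takes for the bias to change, and how much of it is left at the end.

\medskip\noindent\textbf{Spherical $K$-means.}
Balanov and Bendory~\cite{BB}, building on the Gaussian analysis in~\cite{BBH}, studied this bias for spherical $K$-means~\cite{DM} on uniform data. They proved that one population update is asymptotically aligned with the initialization as $K\to\infty$, both for random templates in fixed dimension and for nearly orthogonal cyclic templates in growing dimension. For several iterations they give a conditional bound: if consecutive iterates have correlation at least $1-\varepsilon$, then
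\begin{align}
\langle\mu_i^{(T)},\mu_i^{(0)}\rangle\geq1-T^2\varepsilon. \label{eq:T2}
\end{align}
They solve the full dynamics on the circle, and propose extending this solution to higher-dimensional spheres~\cite[Sections~5.1, 5.3 and~5.4]{BB}.

\medskip\noindent\textbf{The experiment.}
We keep the data uniform and the sample size infinite, and let the number of iterations grow along with $K$ and $d$, where $K=O(d)$. Thus we work at the endpoint $\kappa=0$ of the von Mises-Fisher model of~\cite{BB}. Any memory of the initialization then comes from the geometry of the update alone. This differs from the freezing of Lloyd's algorithm found in~\cite{Led}, which is a finite-sample effect.

\medskip\noindent\textbf{Main results and organization.}
Our main result, Theorem~\ref{thm:random}, concerns i.i.d.\ uniform templates with $K/d\to\gamma<\infty$. Let $\nu_\gamma$ be the Marchenko--Pastur law with mean $1$ and variance $\gamma$. With high probability, for all templates simultaneously,
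\begin{align}
\langle\mu_i^{(t)},\mu_i^{(0)}\rangle=\frac{\int x(1+ux)^{-1/2}\,d\nu_\gamma}{\big(\int x(1+ux)^{-1}\,d\nu_\gamma\big)^{1/2}}+o(1),
\quad\text{where}\quad \int\log(1+ux)\,d\nu_\gamma=\frac{4t\log K}{K}. \label{eq:intro}
\end{align}
This holds uniformly for $t\leq cK$, with $c=c(\gamma)>0$. If $K\leq d+1$, it holds for all $t$, and the iterates converge to a regular simplex. The final correlation is then $\int\sqrt{x}\,d\nu_\gamma+o(1)$, which tends to $8/(3\pi)\approx0.849$ for $K=d$.

Section~\ref{sec:structure} shows that an update is approximately a gradient step on the frame potential, and Section~\ref{sec:main} solves the resulting dynamics. Section~\ref{sec:consequences} draws three conclusions about how far the results of~\cite{BB} can be extended. For random templates with $K\leq d+1$, alignment after $T$ steps is asymptotically perfect exactly when $\gamma=0$ or $T=o(K/\log K)$. Inequality~\eqref{eq:T2} is asymptotically attained, including its constant. Finally, the hypotheses of the high-dimensional alignment result~\cite[Proposition~3.5]{BB} imply no positive lower bound on the correlation at convergence. Appendix~\ref{app} proves the Gaussian estimate on which the analysis rests.

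\medskip\noindent\textbf{Related work.}
The population objective is proportional to the mean width of the convex hull of the templates. Local analysis of such Gaussian functionals at the regular simplex goes back to~\cite{Bal}, and a proof that the simplex is the global maximizer was recently given in~\cite{Mul}. These results do not describe the trajectory of the algorithm, and we do not use them. The frame potential was introduced in~\cite{BF}; its gradient descent and gradient flow are studied in~\cite{CFM,MNSV}. Our limiting equation is of Riccati type and is solved much as Oja's flow is~\cite{YHM}. Linearizing a nonlinear function of a Gram matrix in operator norm is an idea from the theory of kernel random matrices~\cite{EK}. Here every entry of that function depends on the whole Gram matrix, and the linearization must hold along the entire trajectory.

\section{Problem formulation}

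\subsection{The population iteration}

Let $\mu_0,\ldots,\mu_{K-1}\in\mathbb{S}^{d-1}$ be distinct templates with spherical Voronoi cells $\mathcal{V}_0,\ldots,\mathcal{V}_{K-1}$. By~\cite[Proposition~3.1 and Lemma~3.2]{BB}, the population update on uniform data is
\begin{align}
\mu_i^+=\frac{m_i}{\|m_i\|_2},\qquad m_i\triangleq\mathbb{E}\big[g\,\one_{\{g/\|g\|_2\in\mathcal{V}_i\}}\big],\qquad g\sim\mathcal{N}(0,I_d).
\end{align}
We write $\mu_i^{(t)}$ for the result of $t$ such updates.

\subsection{Notation convention}

Let $M\in\mathbb{R}^{d\times K}$ have the templates as columns. Put $J=\one\one^\top$, $P=I-J/K$ and $q=K/(K-1)$. The templates form a regular simplex when their Gram matrix is $qP$. Define
\begin{align}
G=M^\top M,\quad E=G-qP,\quad N=MP,\quad H=N^\top N,\quad F=H-qP,\quad \omega=\|M\one\|_2/K.
\end{align}
Thus $E$ has zero diagonal, $N$ holds the centered templates, and $\omega$ is the length of their mean. A superscript $+$ refers to the next iterate and a subscript $t$ to the $t$th. If $\|M\|=O(1)$, the definitions give
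\begin{align}
\|M-N\|=\sqrt K\omega\leq\|M\|,\quad \|E-F\|=O(\sqrt K\omega),\quad \|E-F\|_{\max}\leq3\omega,\quad \|E\one\|_2=O(K\omega). \label{eq:basic}
\end{align}
Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry. With $\|\cdot\|_{\mathrm F}$ the Frobenius norm, we also use
\begin{align}
\|X\|_{\col}=\max_i\|Xe_i\|_2,\qquad \rho_n(X)=\max_i\sum_j|X_{ij}|^n,\qquad \|X\|_\diamond=\|X\|+K^{-1/3}\|X\|_{\mathrm F}.
\end{align}
For matrices with $K$ columns, $\|X\|_\diamond\leq2K^{1/6}\|X\|$. Moreover, $\|AXB\|_\diamond\leq\|A\|\|X\|_\diamond\|B\|$, and passing to the diagonal part $\Diag(X)$ does not increase $\|X\|$ or $\|X\|_\diamond$. The entrywise product satisfies Schur's inequality $\|A\circ B\|\leq\|A\|\|B\|$.

Throughout, $K$ is sufficiently large. The symbol $\tO(x)$ denotes a quantity bounded in absolute value by $C(\log K)^Cx$. Constants depend only on the constants in the hypotheses, and never on $K$, $d$ or $t$.

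\section{Relation to the frame potential and fundamental properties}
\label{sec:structure}

In this section we write the update as a weighted repulsion between templates, expand the weights around the regular simplex, and deduce a criterion for convergence.

\subsection{Facet representation of the update}

Let $\cG$ be the convex set of $K\times K$ correlation matrices whose off-diagonal entries are at most $(\log K)^{-4}$ in absolute value. For positive definite $G\in\cG$, let $\Phi_G$ be the distribution function of $\mathcal{N}(0,G)$, and define
\begin{align}
a_{ij}(G)\triangleq\int_{\mathbb{R}}\partial_i\partial_j\Phi_G(s\one)\,ds,\qquad i\neq j.
\end{align}
Plackett's identity~\cite{Pla} states that $\partial\Phi_G/\partial G_{kl}=\partial_k\partial_l\Phi_G$ for $k\neq l$, where $G_{kl}=G_{lk}$ is treated as one variable. Proposition~\ref{prop:deriv} therefore gives, for $0\leq n\leq4$,
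\begin{align}
\frac{\partial^na_{ij}}{\partial G_{k_1l_1}\cdots\partial G_{k_nl_n}}=\tO(K^{-2-f}),\qquad f=\big|\{k_1,l_1,\ldots,k_n,l_n\}\setminus\{i,j\}\big|. \label{eq:deriv}
\end{align}
We call the indices counted by $f$ \emph{free}. By~\eqref{eq:deriv}, $a_{ij}$ and its derivatives of order at most three extend continuously to the singular matrices in $\cG$, and Taylor's formula remains valid there.

The next identity is a standard form of Gaussian integration by parts.

\begin{lem}[Facet representation]
\label{lem:facet}
If $G\in\cG$, then $m_i=\sum_{j\neq i}a_{ij}(G)(\mu_i-\mu_j)$.
\end{lem}

\begin{proof}
Suppose first that $G$ is positive definite, and let $\xi=M^\top g$. For $y\in\mathbb{R}^K$, set
\begin{align*}
p_i(y)=\mathbb{P}(\xi_i+y_i\geq\xi_k+y_k\text{ for all }k)=\int_{\mathbb{R}}\partial_i\Phi_G(s\one-y)\,ds.
\end{align*}
Then $p_i(M^\top z)$ is the probability that $g+z$ lies in the cone over $\mathcal{V}_i$. Differentiating the Gaussian density at $z=0$ gives $m_i=\sum_j\partial_jp_i(0)\mu_j$. We have $\partial_jp_i(0)=-a_{ij}$ for $j\neq i$, and $\sum_j\partial_jp_i(0)=0$ because $p_i$ is constant in the direction $\one$. For singular $G$, apply this to $(\sqrt{1-\delta}\,\mu_i,\sqrt\delta\,e_i)\in\mathbb{R}^{d+K}$ and let $\delta\to0$.
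\end{proof}

\subsection{Expansion around the regular simplex}

By symmetry, $a_*\triangleq a_{ij}(qP)$ does not depend on $i,j$.

\begin{lem}[Expansion of the weights]
\label{lem:expand}
There are numbers $\beta=(2+o(1))\log K$ and $b=\tO(1)$, depending only on $K$, with the following property. If $G\in\cG$ and $\|E\|=O(1)$, then each of the following holds for all $i\neq j$, with its own vector $w$ and symmetric matrix $R$:
\begin{enumerate}
\item[(a)] $a_{ij}/a_*=1+w_i+w_j+\beta E_{ij}+R_{ij}$, where $\|w\|_2=\tO(\|E\one\|_2/K)$ and $\|R\|=\tO(\|E\|_{\col}^2)$.
\item[(b)] $a_{ij}/a_*=1+w_i+w_j+\beta E_{ij}+bE_{ij}^2+R_{ij}$, where $\|w\|_2=\tO(K^{-1/2})$ and $\|R\|=\tO(K^{-1/2}+\rho_3(E))$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $S_K$ be the maximum of $K$ independent standard normals. Integration by parts gives
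\begin{align*}
a_{ij}(I)=\int\varphi^2\Phi^{K-2}\,ds=\frac{\mathbb{E}S_K}{K(K-1)},\qquad
\frac{\partial a_{ij}}{\partial G_{ij}}(I)=\int s^2\varphi^2\Phi^{K-2}\,ds=\frac{\mathbb{E}[S_K^3-2S_K]}{K(K-1)}.
\end{align*}
Since $\|qP-I\|_{\max}=1/(K-1)$, \eqref{eq:deriv} shows that both quantities change by $\tO(K^{-3})$ when $I$ is replaced by $qP$. As $\mathbb{E}S_K^n\sim(2\log K)^{n/2}$, we obtain
\begin{align}
a_*\geq K^{-2},\qquad \frac1{a_*}\frac{\partial a_{ij}}{\partial G_{ij}}(qP)=(2+o(1))\log K. \label{eq:beta}
\end{align}

Expand $a_{ij}/a_*$ around $qP$. By~\eqref{eq:deriv}, the remainder of order $n\in\{2,3\}$ is at most
\begin{align*}
\tO(1)\sum_{k_1,l_1,\ldots,k_n,l_n}K^{-f}|E_{k_1l_1}\cdots E_{k_nl_n}|.
\end{align*}
Bound the product by the mean of the $n$th powers of its factors. Each pair of indices that no longer appears can then be summed out at a cost $O(1)$, because every new free index carries a factor $1/K$. The result is $\tO(|E_{ij}|^n+\rho_n(E)/K)$. A symmetric matrix has norm at most its largest absolute row sum, so the remainder matrix has norm $\tO(\rho_n(E))$.

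It remains to examine the Taylor polynomial. By permutation symmetry, the coefficient of a monomial depends only on the pattern of equalities among its indices and $i,j$. Inclusion--exclusion converts each sum over distinct free indices into unrestricted sums with no more free indices. Hence the terms of order one and two are linear combinations, with coefficients $\tO(1)$ depending only on $K$, of unrestricted sums divided by $K$ to the number of summation indices. Put $y=E\one$ and $z=\one^\top y$. Up to exchanging $i$ and $j$, these normalized sums are
\begin{align*}
\text{order one:}\quad&E_{ij},\quad \frac{y_i}{K},\quad \frac{z}{K^2};\\
\text{order two, using both $i$ and $j$:}\quad&E_{ij}^2,\quad \frac{E_{ij}y_i}{K},\quad \frac{E_{ij}z}{K^2},\quad \frac{(E^2)_{ij}}{K},\quad \frac{y_iy_j}{K^2};\\
\text{order two, the rest:}\quad&\frac{(E^2)_{ii}}{K},\quad \frac{y_i^2}{K^2},\quad \frac{(Ey)_i}{K^2},\quad \frac{y_iz}{K^3},\quad \frac{\tr E^2}{K^2},\quad \frac{\|y\|_2^2}{K^3},\quad \frac{z^2}{K^4}.
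\end{align*}
Since $a_{ij}=a_{ji}$, we may symmetrize in $i,j$. Let $\beta$ and $b$ be the coefficients of $E_{ij}$ and $E_{ij}^2$. Then $\beta$ differs from the ratio in~\eqref{eq:beta} by $\tO(1/K)$. The other terms of order one have the form $w_i+w_j$ with $\|w\|_2=\tO(\|y\|_2/K)$, which proves~(a).

For (b), note that $\|y\|_2=O(\sqrt K)$ and $z=O(K)$. The last four expressions on the second line therefore define matrices of norm $O(K^{-1/2})$, which we add to $R$. Every expression on the third line is $O(1/K)$, and we add these terms to $w$.
\end{proof}

\subsection{One update as a gradient step}

Define the step size and the vector field
\begin{align}
h\triangleq\frac{\beta}{K}=(2+o(1))\frac{\log K}{K},\qquad \cF(N)\triangleq-N\big(F-\Diag(HF)\big)P.
\end{align}
For centered unit vectors, $\cF$ is the negative gradient of the frame potential $\frac14\|G\|_{\mathrm F}^2$ on the product of spheres, followed by centering. We need two bounds on the difference between an update and a step along $\cF$. The first is useful near the simplex, and the second away from it.

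\begin{proposition}[One-step approximation]
\label{prop:step}
Suppose that $\|M\|=O(1)$ and $\|F\|_{\max}\leq(\log K)^{-5}$, and put $r=\|F\|_{\col}+\sqrt K\omega$. Then
\begin{align}
\omega^+=O(K^{-1/2}\omega)+\tO(rK^{-3/2}),\qquad N^+=N+h\cF(N)+NZP, \label{eq:step}
\end{align}
where $Z$ can be chosen to satisfy either one of the following:
\begin{enumerate}
\item[(a)] $\|Z\|=O(\omega)+\tO(r^2K^{-1}+rK^{-3/2})$.
\item[(b)] $\|Z\|_\diamond=O(K^{1/6}\omega)+\tO(K^{-1})\big(\|F\circ F-\zeta J\|_\diamond+K^{1/6}\rho_3(F)+K^{-1/3}\big)$, for any given number $\zeta=O(1/K)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:basic}, we have $G\in\cG$, $\|E\|_{\col}=O(r)$ and $r=O(1)$. Suppose that, for some $\bar r$ with $r\leq\bar r=O(1)$ and all $i\neq j$,
\begin{align}
\frac{a_{ij}}{a_*}=1+w_i+w_j+B_{ij},\quad B=\beta E+R,\quad \|w\|_2=\tO(\bar rK^{-1/2}),\quad \|R\|=\tO(\bar r), \label{eq:form}
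\end{align}
with $R$ symmetric. Then $\|B\|=\tO(1)$ and $\|B\|_{\col}=\tO(\bar r)$. In Lemma~\ref{lem:facet} we may replace $\mu_j$ by $Ne_j$ and include the vanishing term $j=i$. Since $N\one=0$, this gives
\begin{align*}
\frac{m_i}{a_*}=D_iNe_i-N(w+Be_i),\qquad D_i=K(1+w_i)+\one^\top w+(B\one)_i=K\big(1+\tO(\bar rK^{-1/2})\big).
\end{align*}
Put $V=(w\one^\top+B)/K$, so that $\|V\|=\tO(1/K)$ and $\|V\|_{\col}=\tO(\bar r/K)$. Then $\mu_i^+=n_iN(e_i-KD_i^{-1}Ve_i)$, where the normalizing factor $n_i>0$ satisfies
\begin{align*}
n_i^{-2}=H_{ii}-2KD_i^{-1}(HV)_{ii}+\tO(\bar r^2K^{-2}).
\end{align*}
Using $H_{ii}=1+O(\omega)$ and $(Hw)_i=\tO(\bar rK^{-1/2})$, we get $n_i=1+(HB)_{ii}/K+O(\omega)+\tO(\bar rK^{-3/2})$. In matrix form,
\begin{align}
M^+=N\big(I+K^{-1}\Diag(HB)-V+Z_0\big),\qquad\|Z_0\|=O(\omega)+\tO(\bar rK^{-3/2}). \label{eq:Mplus}
\end{align}
Apply~\eqref{eq:Mplus} to $\one/K$. Since $N\one=0$ and $\|B\one\|_2=\tO(K\omega+\bar r\sqrt K)$, we find $\omega^+=O(K^{-1/2}\omega)+\tO(\bar rK^{-3/2})$. Multiplying~\eqref{eq:Mplus} by $P$ instead removes $w\one^\top$. As $h\|E-F\|=O(\omega)$, the formula for $N^+$ in~\eqref{eq:step} holds with
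\begin{align}
Z=Z_1-K^{-1}\big(R-\Diag(HR)\big),\qquad\|Z_1\|=O(\omega)+\tO(\bar rK^{-3/2}). \label{eq:Z}
\end{align}

Lemma~\ref{lem:expand}(a) and~\eqref{eq:basic} give~\eqref{eq:form} with $\bar r=r$ and $\|R\|=\tO(r^2)$. This proves (a) and the bound on $\omega^+$.

For (b), use Lemma~\ref{lem:expand}(b) and add $b\zeta\one/2$ to $w$. Schur's inequality gives $\|E\circ E-F\circ F\|=O(\sqrt K\omega)$, and $\rho_3(E)\leq4\rho_3(F)+4\|E-F\|^3$. Thus~\eqref{eq:form} holds with $\bar r=1+r$ and
\begin{align*}
R=b(F\circ F-\zeta J)+R',\qquad\|R'\|=\tO\big(K^{-1/2}+\rho_3(F)+\sqrt K\omega\big).
\end{align*}
Substitute this into~\eqref{eq:Z}, and apply $\|\cdot\|_\diamond\leq2K^{1/6}\|\cdot\|$ to $Z_1$ and $R'$.
\end{proof}

\subsection{Convergence near the regular simplex}

The following criterion requires $F$ to have short columns, but not small operator norm. This allows $H$ to have very small eigenvalues, as it does for random templates with $K=d$.

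\begin{proposition}[Convergence criterion]
\label{prop:local}
Fix $a\in(0,1/8]$ and $C_0>0$. Suppose that
\begin{align*}
K^{-C_0}P\preceq H_0\preceq2P,\qquad\|F_0\|_{\col}\leq K^{-a},\qquad\omega_0\leq K^{-a-5/4}.
\end{align*}
Then $M_t$ converges to a regular simplex, and $\sup_t\|M_t-M_0\|_{\col}=O(K^{-a}\log K)$.
\end{proposition}

\begin{proof}
Consider a configuration such that, for some $0<\lambda\leq1/2$ and $0<\delta\leq2K^{-a}$,
\begin{align}
\lambda P\preceq H\preceq2P,\qquad\|F\|_{\col}\leq\delta,\qquad\omega\leq\delta K^{-5/4}. \label{eq:state}
\end{align}
Since $HF=F^2+qF$ and $|F_{ii}|\leq3\omega$, we have $\|\Diag(HF)\|\leq\delta^2+O(\omega)$. Proposition~\ref{prop:step}(a) yields
\begin{align}
N^+=N(I-hF+Z')P,\qquad\|Z'\|\leq h\delta K^{-a/2},\qquad\omega^+\leq\tfrac12\delta K^{-5/4}. \label{eq:localstep}
\end{align}
Compress all matrices to $\one^\perp$. Since $H$ and $F$ commute,
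\begin{align*}
H^+=(I+X)^\top\phi(H)(I+X),\qquad\phi(x)=x\big(1-h(x-q)\big)^2,\qquad X=(I-hF)^{-1}Z'.
\end{align*}
The function $\phi$ is increasing on $[0,2]$, with $\phi(2)\leq2(1-h/2)^2$ and $\phi(\lambda)\geq\lambda(1+h/2)^2$. As $\|X\|=o(h)$, the spectrum of $H^+$ on $\one^\perp$ lies in $[\lambda(1+h/2),2]$. Furthermore,
\begin{align*}
\big\|F^+-\big(I-hH(2I-hF)\big)F\big\|=O(h\delta K^{-a/2}).
\end{align*}
The operator $I-hH(2I-hF)$ has norm at most $1-h\lambda$ on $\one^\perp$, which contains the columns of $F$. Thus the next iterate satisfies~\eqref{eq:state} with
\begin{align*}
\lambda^+=\min\{\tfrac12,\lambda(1+h/2)\},\qquad\delta^+=(1-h\lambda+ChK^{-a/2})\delta.
\end{align*}
Start from $\lambda_0=K^{-C_0}$ and $\delta_0=K^{-a}$. Then $\lambda_t$ reaches $1/2$ within $O(h^{-1}\log K)$ steps. During these steps $\delta_t$ grows by a factor of at most $\exp(O(K^{-a/2}\log K))\leq2$, so the induction continues. Afterwards $\delta_{t+1}\leq(1-h/4)\delta_t$. Hence $\sum_th\delta_t=O(K^{-a}\log K)$. By~\eqref{eq:localstep}, $\|N_{t+1}-N_t\|_{\col}=O(h\delta_t)$. Since also $\|F_t\|_{\col}\leq\delta_t\to0$ and $\omega_t\leq\delta_t$, both claims follow.
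\end{proof}

\section{Growing dimension and growing number of iterations}
\label{sec:main}

We now follow the iterates from the initialization to the region covered by Proposition~\ref{prop:local}. The comparison is with an explicit path, along which the singular vectors of the template matrix stay fixed and its nonzero singular values become equal.

For a compactly supported probability measure $\nu$ on $[0,\infty)$ with positive mean, define $u=u_\nu(\tau)$ by $\int\log(1+ux)\,d\nu=2\tau$, and set
\begin{align}
\psi(u)\triangleq\int\frac{x}{1+ux}\,d\nu,\qquad \cA_\nu(\tau)\triangleq\psi(u)^{-1/2}\int\frac{x}{\sqrt{1+ux}}\,d\nu. \label{eq:profile}
\end{align}
Let $Y\in\mathbb{R}^{d\times K}$ be nonzero with $Y\one=0$, and let $\nu$ be the empirical distribution of the $K$ eigenvalues of $Y^\top Y$. The \emph{whitening path} of $Y$ is
\begin{align}
\hN(\tau)\triangleq\psi(u)^{-1/2}\,Y(I+uY^\top Y)^{-1/2},\qquad u=u_\nu(\tau).
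\end{align}
Put $\hH=\hN^\top\hN$ and $\hF=\hH-qP$, so that $\tr\hH=K$ and $\tr\hF=0$. A subscript $t$ on these matrices means $\tau=ht$. The inequality $\psi(u)\geq\psi(0)/(1+u\|Y\|^2)$ and the identity $du/d\tau=2/\psi(u)$ give
\begin{align}
\|\hN(\tau)\|^2\leq\frac{\|Y\|^2}{\psi(0)},\qquad \hN'(\tau)=\hN\big(K^{-1}\tr(\hH^2)I-\hH\big). \label{eq:ode}
\end{align}

Fix $L\geq1$ and write $\Lambda=(\log K)^L$. We use the following conditions on the initialization $M_0$ and a reference matrix $Y$.
\begin{enumerate}
\item[(A1)] $\|M_0\|\leq L$ and $\|N_0-Y\|\leq\Lambda K^{-1/2}$.
\item[(A2)] For every integer $0\leq t\leq K$ there is a number $\zeta_t$ such that
\begin{align*}
\max\Big\{\|\hF_t\|_{\max},\ \big\|\Diag(\hF_t^2)-K^{-1}\tr(\hF_t^2)I\big\|,\ \|\hF_t\circ\hF_t-\zeta_tJ\|\Big\}\leq\Lambda K^{-1/2}.
\end{align*}
\item[(A3)] $H_0\succeq K^{-L}P$, and $\eta(u)\triangleq\int(1+ux)^{-1}d\nu\leq\Lambda u^{-1/2}$ for $1\leq u\leq K$.
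\end{enumerate}
None of these conditions involves the later iterates of the algorithm.

\begin{thm}[Spherical $K$-means whitens its initialization]
\label{thm:track}
For every $L$ there is $c\in(0,1/4]$ such that the following holds for large $K$.
\begin{enumerate}
\item[(i)] Under (A1) and (A2), $\|N_t-\hN_t\|\leq K^{-1/4}$ and $\omega_t\leq LK^{-1/2}$ for all $t\leq cK$. Moreover,
\begin{align}
\|M_{t+1}-M_t-h\hN'(ht)\|_{\col}=O(hK^{-1/4}),\qquad2\leq t\leq cK-1. \label{eq:velocity}
\end{align}
\item[(ii)] If (A3) also holds, then $M_t$ converges to a regular simplex, and $\|M_t-U\|_{\col}\leq K^{-c/5}$ for all $t\geq\lfloor cK\rfloor$. Here $U$ is the polar factor of $Y$, obtained by replacing its nonzero singular values by $1$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Since $\|N_0\|_{\mathrm F}^2=K(1-\omega_0^2)$, condition (A1) gives $\psi(0)=1+\tO(K^{-1/2})$. Hence $\|\hN(\tau)\|\leq L+o(1)$, and $\Delta_t\triangleq\|N_t-\hN_t\|_\diamond$ satisfies $\Delta_0=\tO(K^{-1/3})$.

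We first check that the path nearly follows $\cF$. By (A2), the diagonal of $\hH_t\hF_t=\hF_t^2+q\hF_t$ is within $\tO(K^{-1/2})$ of its average, which is $K^{-1}\tr(\hH_t^2)-q$. Comparing with~\eqref{eq:ode} gives $\|\cF(\hN_t)-\hN'(ht)\|=\tO(K^{-1/2})$. Also, \eqref{eq:ode} shows that $\|\hN''\|=O(1)$. Therefore
\begin{align}
\|\hN_{t+1}-\hN_t-h\cF(\hN_t)\|_\diamond=\tO(K^{-4/3}). \label{eq:euler}
\end{align}

Now let $t+1\leq cK$, and suppose that $\Delta_s\leq K^{-1/4}$ and $\omega_s\leq LK^{-1/2}$ for all $s\leq t$. Then $\|M_s\|\leq2L+1$ and $\|F_s\|_{\max}=O(K^{-1/4})$, so Proposition~\ref{prop:step} applies at these times. It gives
\begin{align}
\omega_1=O(K^{-1}),\qquad\omega_s=\tO(K^{-3/2})\quad(2\leq s\leq t+1),\qquad\sum_{s\leq t}\omega_s=\tO(K^{-1/2}). \label{eq:omega}
\end{align}
Fix $s\leq t$ and let $X=F_s-\hF_s$. Then $\|X\|=O(K^{-1/4})$ and $\|X\|_{\mathrm F}=O(K^{1/12})$. By (A2) and Schur's inequality, $\zeta_s=O(1/K)$ and
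\begin{align*}
\|F_s\circ F_s-\zeta_sJ\|_\diamond&\leq2K^{1/6}\big(\Lambda K^{-1/2}+\|X\|^2\big)+4\|\hF_s\|_{\max}\|X\|_{\mathrm F}=\tO(K^{-1/3}),\\
\rho_3(F_s)&\leq4\rho_3(\hF_s)+4\|X\|^3=\tO(K^{-1/2}).
\end{align*}
The cross term $\hF_s\circ X$ in the first line is the reason for including the Frobenius norm in $\|\cdot\|_\diamond$. By Proposition~\ref{prop:step}(b), the error matrix at time $s$ satisfies
\begin{align}
\|Z_s\|_\diamond=O(K^{1/6}\omega_s)+\tO(K^{-4/3}). \label{eq:Zs}
\end{align}
On $\{\|N\|\leq L+1\}$, the polynomial map $\cF$ is Lipschitz for $\|\cdot\|_\diamond$, with a constant $C_1\geq1$ depending only on $L$. Together with~\eqref{eq:euler}, this gives
\begin{align*}
\Delta_{s+1}\leq(1+C_1h)\Delta_s+O(K^{1/6}\omega_s)+\tO(K^{-4/3}).
\end{align*}
Iterating, and using~\eqref{eq:omega} and $h(t+1)\leq3c\log K$, we get $\Delta_{t+1}=\tO(K^{3C_1c-1/3})$. For $c=1/(72C_1)$ this is at most $K^{-1/4}$, which closes the induction. Equation~\eqref{eq:velocity} follows from~\eqref{eq:step}, \eqref{eq:omega}, \eqref{eq:Zs} and $\|\cF(N_t)-\hN'(ht)\|=O(K^{-1/4})$.

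(ii) We verify the hypotheses of Proposition~\ref{prop:local} at time $t_1=\lfloor cK\rfloor$. Let $u=u_\nu(ht_1)$. Jensen's inequality gives $\log(1+u\psi(0))\geq2ht_1=(4c+o(1))\log K$, so $u\geq K^{3c}$. Since $\eta$ is decreasing, (A3) yields $\eta(u)\leq K^{-c}$. Now $u\psi(u)=1-\eta(u)$ and $\|\hH_{t_1}\|\leq1/(u\psi(u))$. By (i), $\|H_{t_1}\|\leq1+O(K^{-c})$. Consequently, at time $t_1$,
\begin{align*}
\|Fe_i\|_2^2=(H^2)_{ii}-2qH_{ii}+q\leq(\|H\|-2q)H_{ii}+q=O(K^{-c}).
\end{align*}
By~\eqref{eq:step} and~\eqref{eq:Zs}, each earlier step has the form $N_{s+1}=N_sP(I+X_s)P$, where $\max_s\|X_s\|=o(1)$ and $\sum_{s<t_1}\|X_s\|=O(\log K)$. Hence $H_{t_1}\succeq K^{-C_0}P$ for some $C_0=C_0(L)$. Finally, $\omega_{t_1}=\tO(K^{-3/2})$. Proposition~\ref{prop:local} applies with $a=c/4$. It gives convergence, and shows that each template moves by $O(K^{-c/4}\log K)$ after time $t_1$.

To compare with $U$, put $f_u(x)=\sqrt{ux/(1+ux)}$ and $W=\sqrt{1-\eta(u)}\,\hN_{t_1}=Uf_u(Y^\top Y)$. Since $(1-f_u)^2\leq1-f_u^2$,
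\begin{align*}
\|(U-W)e_i\|_2^2\leq1-\|We_i\|_2^2=1-(1-\eta(u))(\hH_{t_1})_{ii}=O(K^{-c}).
\end{align*}
Also $\|M_{t_1}-W\|_{\col}=O(K^{-c})$ by (i). Adding the three errors proves (ii).
\end{proof}

We turn to random templates. For $\gamma>0$, the Marchenko--Pastur law $\nu_\gamma$ has an atom of mass $(1-1/\gamma)_+$ at zero and density $\sqrt{(x_+-x)(x-x_-)}/(2\pi\gamma x)$ between $x_\pm=(1\pm\sqrt\gamma)^2$. Let $\nu_0$ be the point mass at $1$. We abbreviate $\cA_{\nu_\gamma}$ to $\cA_\gamma$.

\begin{thm}[Exact decay of the alignment]
\label{thm:random}
Let $K\to\infty$ with $K/d\to\gamma\in[0,\infty)$, and let the initial templates be i.i.d.\ uniform on $\mathbb{S}^{d-1}$. There is $c=c(\gamma)>0$ such that
\begin{align}
\sup_{0\leq t\leq cK}\ \max_i\ \Big|\langle\mu_i^{(t)},\mu_i^{(0)}\rangle-\cA_\gamma\Big(\frac{2t\log K}{K}\Big)\Big|\xrightarrow{\ \mathbb{P}\ }0. \label{eq:main}
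\end{align}
If $K\leq d+1$, the supremum may be taken over all $t\geq0$. In that case, with probability tending to one, the templates converge to a regular simplex $(\mu_i^{(\infty)})_i$, and
\begin{align}
\max_i\Big|\langle\mu_i^{(\infty)},\mu_i^{(0)}\rangle-\int\sqrt x\,d\nu_\gamma\Big|\xrightarrow{\ \mathbb{P}\ }0. \label{eq:final}
\end{align}
For $\gamma=1$, the integral equals $\frac1{2\pi}\int_0^4\sqrt{4-x}\,dx=\frac8{3\pi}$.
\end{thm}

\begin{proof}
Realize the templates as the normalized columns of a $d\times K$ matrix $\Gamma$ with i.i.d.\ $\mathcal{N}(0,1/d)$ entries, and take $Y=\Gamma P$. We verify the conditions with probability tending to one, for a large constant $L=L(\gamma)$.

\emph{Condition (A1).} With high probability, the singular values of $\Gamma$ lie within $\sqrt{K/d}+o(1)$ of $1$~\cite[Theorem~II.13]{DS}, and all column norms are $1+O(\sqrt{\log K/d})$. This gives (A1).

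\emph{Condition (A2).} On $\one^\perp$, the matrix $Y^\top Y$ is a Wishart matrix of size $K-1$. Condition on its eigenvalues, on the event that they are bounded and $\psi(0)\geq1/2$. Its eigenbasis may be taken to be Haar distributed on $SO(K-1)$. A function on this group that is $\ell$-Lipschitz for the Frobenius norm deviates from its mean by more than $y$ with probability at most $2\exp(-c'Ky^2/\ell^2)$, where $c'>0$ is absolute~\cite[Theorem~5.17]{Mec}.

Let $X$ be a matrix with this eigenbasis, with $X\one=0$ and with prescribed eigenvalues of size $O(1)$. It is an $O(1)$-Lipschitz function of the eigenbasis. With $\delta=K^{-1/2}\log K$, it follows that
\begin{align}
\Big\|X-\frac{\tr X}{K-1}P\Big\|_{\max}\leq\delta \label{eq:haar}
\end{align}
outside an event of probability $\exp(-\Omega(\log^2K))$. Taking $X=\hF_t$ and $X=\hF_t^2$ gives the first two bounds in (A2).

For the third, let $\Theta_{ij}=\min\{(\hF_t)_{ij}^2,\delta^2\}$. For fixed unit vectors $v,v'$, the function $v^\top\Theta v'$ is $O(\delta)$-Lipschitz. For a large constant $C$, it is therefore within $C\delta$ of its mean outside an event of probability $2e^{-5K}$. A union bound over pairs from a $1/4$-net of size $9^K$ gives $\|\Theta-\mathbb{E}\Theta\|\leq2C\delta$, with exponentially small failure probability. By permutation invariance, $\mathbb{E}\Theta=\zeta_tJ+\zeta_t'I$ with $|\zeta_t'|\leq\delta^2$. On the event~\eqref{eq:haar} for $\hF_t$, we have $\Theta=\hF_t\circ\hF_t$. A union bound over $t\leq K$ proves (A2).

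\emph{Condition (A3), when $K\leq d+1$.} If $d\geq4K$, the singular value bound above gives $H_0\succeq P/5$. Suppose $d<4K$. The affine hull of the templates other than $\mu_i$ lies in an affine hyperplane independent of $\mu_i$. One coordinate of a uniform unit vector has density $O(\sqrt d)$. So, with probability $1-O(K^{-1/2})$, each template is at distance at least $K^{-2}$ from the affine hull of the others. Every unit vector $v\perp\one$ has a coordinate with $|v_i|\geq K^{-1/2}$, and hence $\|M_0v\|_2\geq K^{-5/2}$. Thus $H_0\succeq K^{-5}P$.

Next, for $1\leq u\leq K$, let $k=1+\lceil K/(2\sqrt u)\rceil$. Let $\Sigma$ be a principal submatrix of size $n=K-1-k$ of the Wishart matrix, in a fixed orthonormal basis of $\one^\perp$. Cauchy interlacing and the inverse Wishart mean give
\begin{align*}
K\eta(u)\leq k+1+\frac{\tr\Sigma^{-1}}{u},\qquad\mathbb{E}\tr\Sigma^{-1}=\frac{nd}{d-n-1}\leq\frac{K^2}{k-1}.
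\end{align*}
Hence $\mathbb{E}\eta(u)\leq6u^{-1/2}$. By Markov's inequality, with high probability $\eta(u)\leq u^{-1/2}\log^2K$ at all powers of two in $[1,K]$. Since $\eta$ is decreasing, (A3) follows.

\emph{The alignment.} Apply Theorem~\ref{thm:track}(i), and then~\eqref{eq:haar} with $X=Y^\top\hN_t$. Uniformly in $i$ and $t\leq cK$,
\begin{align}
\langle\mu_i^{(t)},\mu_i^{(0)}\rangle=(Y^\top\hN_t)_{ii}+O(K^{-1/4})=\cA_\nu(ht)+O(K^{-1/4}). \label{eq:finiteK}
\end{align}
By the Marchenko--Pastur theorem~\cite{MP}, or by the singular value bound if $\gamma=0$, we have $\nu\to\nu_\gamma$ weakly in probability, with bounded supports. Also $\nu((0,\infty))=\min\{d,K-1\}/K\to\nu_\gamma((0,\infty))$. Weak convergence gives $u_\nu\to u_{\nu_\gamma}$ and $\cA_\nu\to\cA_\gamma$ uniformly for bounded $\tau$. For large $\tau$, write
\begin{align*}
\cA_\nu(\tau)=\frac{\int\sqrt x\,f_u\,d\nu}{(\int f_u^2\,d\nu)^{1/2}},\qquad f_u(x)=\sqrt{\frac{ux}{1+ux}}.
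\end{align*}
Both integrals are monotone in $u\in[0,\infty]$. They converge at every point of this compact interval to continuous limits, so they converge uniformly. Thus $\cA_\nu\to\cA_\gamma$ uniformly on $[0,\infty]$, and $\cA_\gamma$ is continuous there. Since $h=(2+o(1))\log K/K$, this proves~\eqref{eq:main}.

If $K\leq d+1$, Theorem~\ref{thm:track}(ii) gives convergence and shows that the templates move by $o(1)$ after time $\lfloor cK\rfloor$. At these times $\cA_\gamma(2t\log K/K)$ is within $o(1)$ of $\cA_\gamma(\infty)=\int\sqrt x\,d\nu_\gamma$. The remaining claims follow.
\end{proof}

The value in~\eqref{eq:final} is the largest that a regular simplex can have. Indeed, if $Q^\top Q=qP$, then $\tr(Q^\top M_0)=\tr(Q^\top N_0)$ is at most $\sqrt q$ times the sum of the singular values of $N_0$. The mean correlation of $Q$ with the initialization is therefore at most $\int\sqrt x\,d\nu_\gamma+o_{\mathbb{P}}(1)$. Among all regular simplices, the algorithm selects one that is asymptotically the most biased toward its initialization.

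\section{Consequences and Extensions}
\label{sec:consequences}

We now return to the one-step and multi-step guarantees of~\cite{BB} and identify their limits.

\subsection{The duration of perfect alignment}

\begin{cor}[Sharp iteration threshold]
\label{cor:threshold}
For $\gamma>0$, the function $\cA_\gamma$ is strictly decreasing from $\cA_\gamma(0)=1$, while $\cA_0\equiv1$. In the setting of Theorem~\ref{thm:random} with $K\leq d+1$, and for any deterministic sequence $T=T(K)$, we have $\langle\mu_0^{(T)},\mu_0^{(0)}\rangle\to1$ in probability if and only if $\gamma=0$ or $T=o(K/\log K)$.
\end{cor}

\begin{proof}
Let $\lambda(x)=x/((1+ux)\psi(u))$. Then $\lambda\,d\nu_\gamma$ is a probability measure and $\cA_\gamma=\int\sqrt{x\lambda}\,d\nu_\gamma$. As in~\eqref{eq:ode}, $\frac{d}{d\tau}\sqrt\lambda=\sqrt\lambda\,(\int\lambda^2d\nu_\gamma-\lambda)$. Therefore
\begin{align*}
\cA_\gamma'(\tau)=-\operatorname{Cov}_{\lambda\,d\nu_\gamma}\Big(\sqrt{\psi(u)(1+ux)},\ \lambda(x)\Big).
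\end{align*}
For $u>0$ both functions are strictly increasing in $x$. The covariance is thus positive for $\gamma>0$, and it vanishes for $\gamma=0$. Theorem~\ref{thm:random} gives the last claim.
\end{proof}

\subsection{Sharpness of the multi-iteration bound}

Inequality~\eqref{eq:T2} allows all steps to point in the same direction, so one might hope to improve it through cancellation. In high dimension, once the first two steps have centered the templates, there is asymptotically no cancellation.

\begin{cor}[The quadratic bound is attained]
\label{cor:ballistic}
In the setting of Theorem~\ref{thm:random}, let $\gamma>0$ and $T=o(K/\log K)$. Uniformly in $i$ and $2\leq s<t\leq T$,
\begin{align}
1-\langle\mu_i^{(t)},\mu_i^{(s)}\rangle=(2\gamma+o_{\mathbb{P}}(1))\,(t-s)^2\Big(\frac{\log K}{K}\Big)^2.
\end{align}
\end{cor}

\begin{proof}
Sum~\eqref{eq:velocity}, using $\|\hN''\|=O(1)$ and $hT\to0$. This gives $\mu_i^{(t)}-\mu_i^{(s)}=(t-s)h\,(\hN'(0)e_i+o(1))$. By~\eqref{eq:ode} and~\eqref{eq:haar}, the squared norm of $\hN'(0)e_i$ tends in probability, uniformly in $i$, to
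\begin{align*}
\int x^3\,d\nu_\gamma-\Big(\int x^2\,d\nu_\gamma\Big)^2=(1+3\gamma+\gamma^2)-(1+\gamma)^2=\gamma.
\end{align*}
Finally, $1-\langle v,v'\rangle=\frac12\|v-v'\|_2^2$ for unit vectors.
\end{proof}

Comparing the case $t=s+1$ with the general case shows that neither the exponent nor the constant in~\eqref{eq:T2} can be improved.

\subsection{Cyclic templates that lose their alignment}

By~\cite[Proposition~3.5]{BB}, templates with a circulant Gram matrix and pairwise correlations $o(1/\log K)$ are asymptotically aligned with their first update. The following example shows that no fixed fraction of this alignment need survive.

\begin{proposition}[Loss of alignment under cyclic symmetry]
\label{prop:cyclic}
Fix $k\geq3$, and let $K=d\to\infty$ through primes congruent to $1$ modulo $2k$. There are templates, given by the cyclic shifts of one unit vector, that have pairwise correlations $O_k(K^{-1/2})$, converge to a regular simplex for large $K$, and satisfy
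\begin{align}
\langle\mu_i^{(1)},\mu_i^{(0)}\rangle\to1,\qquad\langle\mu_i^{(\infty)},\mu_i^{(0)}\rangle\to\frac{2\sqrt{k-1}}{k},
\end{align}
uniformly in $i$. Letting $k\to\infty$ slowly gives a sequence with pairwise correlations $O(K^{-1/3})$ for which the two limits are $1$ and $0$.
\end{proposition}

\begin{proof}
Let $S$ be the subgroup of index $k$ in $\mathbb{F}_K^\times$. It has even order, so it contains $-1$. The orthogonal projection $\Pi$ onto the Fourier modes with frequencies in $S$ is therefore a real circulant matrix. Put
\begin{align*}
G_0=q(k-1)\Pi+\frac{q}{k-1}(P-\Pi),\qquad M_0=Y=G_0^{1/2}.
\end{align*}
The matrix $G_0$ is circulant with trace $K$, so the columns of $M_0$ are cyclic shifts of a unit vector. Conditions (A1) and (A3) hold for some $L=L(k)$, since $M_0\one=0$, the eigenvalues on $\one^\perp$ lie in $[1/k,k]$, and $\eta(u)\leq1/K+k/u$.

Consider the circulant matrices $X_{ij}=f(i-j)$ for which $f$ is constant on each coset of $S$. Equivalently, the eigenvalue of $X$ is constant on each coset of frequencies. This class contains $P$ and all functions of $G_0$, and it is closed under entrywise products. The classical bound on Gauss sums gives
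\begin{align}
\Big|\sum_{a\in S}e^{2\pi\mathrm{i}az/K}\Big|\leq\sqrt K,\qquad z\in\mathbb{F}_K^\times. \label{eq:gauss}
\end{align}
Thus a matrix in this class with norm $O_k(1)$ has off-diagonal entries $O_k(K^{-1/2})$. This applies to $G_0$ and to $\hF_t$. The diagonal of $\hF_t$ is zero, because it is constant and $\tr\hF_t=0$. The diagonal of $\hF_t^2$ is constant. The entries of $\hF_t\circ\hF_t$ are $O_k(1/K)$, so by~\eqref{eq:gauss} its eigenvalues at nonzero frequencies are $O_k(K^{-1/2})$. Subtracting a multiple of $J$ removes the remaining eigenvalue. This proves (A2).

Theorem~\ref{thm:track}(i) gives the first limit. The polar factor of $Y$ is $P$, so part (ii) gives convergence and
\begin{align*}
\langle\mu_i^{(\infty)},\mu_i^{(0)}\rangle=\frac1K\tr G_0^{1/2}+o(1)=\frac{\sqrt{k-1}}{k}+\frac{k-1}{k}\cdot\frac1{\sqrt{k-1}}+o(1).
\end{align*}
For the last claim, choose one sufficiently large prime for each $k$.
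\end{proof}

\subsection{Future work}

Our results concern the population iteration on uniform data with $K=O(d)$. For $K>d+1$ no regular simplex exists, and Theorem~\ref{thm:random} stops at $cK$ iterations. The higher-order terms of Lemma~\ref{lem:expand} may cause further drift after that time, and we do not know whether a positive correlation remains. The long-time behavior in fixed dimension $d\geq3$ is also outside our analysis. It would be useful to determine the smallest concentration $\kappa$ that changes the curve~\eqref{eq:intro}, and the sample size needed to observe it.

\appendix
\section{Derivatives of a weakly correlated Gaussian distribution function}
\label{app}

The estimate below says that each distinct coordinate in a derivative costs a factor $1/K$, while repeating a coordinate costs only logarithms.

\begin{proposition}[Derivative bound]
\label{prop:deriv}
Fix integers $n\geq1$ and $p\geq0$. Let $G\in\cG$ be positive definite, and let $\alpha$ be a multi-index of order $n$ with $v(\alpha)$ nonzero entries. Then
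\begin{align}
\int_{\mathbb{R}}(1+|s|)^p\,|\partial^\alpha\Phi_G(s\one)|\,ds=\tO(K^{-v(\alpha)}), \label{eq:app}
\end{align}
with constants depending only on $n$ and $p$. In particular, they do not depend on the smallest eigenvalue of $G$.
\end{proposition}

\subsection{Notation and definitions}

Let $\epsilon=(\log K)^{-4}$ and $\xi\sim\mathcal{N}(0,G)$. Denote the integral in~\eqref{eq:app} by $I_p(\alpha)$, and put
\begin{align*}
\mathcal{B}(n,p)\triangleq\max_{|\alpha|=n}K^{v(\alpha)}I_p(\alpha)\quad(n\geq1),\qquad\mathcal{B}(n,p)\triangleq0\quad(n\leq0).
\end{align*}
These numbers are finite, because $G$ is positive definite and each integrand has Gaussian decay in $s$.

\subsection{Auxiliary results}

\begin{lem}[Distinct coordinates]
\label{lem:distinct}
The bound~\eqref{eq:app} holds when all entries of $\alpha$ are $0$ or $1$.
\end{lem}

\begin{proof}
Let $S$ be the support of $\alpha$, so that $|S|=n$. Then $\partial^\alpha\Phi_G(s\one)$ is the density of $\xi_S$ at $s\one$, multiplied by
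\begin{align*}
\pi(s)=\mathbb{P}(\xi_k\leq s\text{ for all }k\notin S\mid\xi_S=s\one).
\end{align*}
The density is at most $\exp(-n(1-C\epsilon)s^2/2)$. Define $s_0>0$ by $e^{-s_0^2/2}=(\log K)^3/K$. Since $\epsilon s_0^2\to0$, the range $|s|\geq s_0$ contributes $\tO(K^{-n})$.

For $|s|\leq s_0$, the conditional means are $O(\epsilon s_0)$, and the conditional covariance matrix is entrywise within $O(\epsilon)$ of the identity. Slepian's inequality~\cite{Sle} states that increasing the correlations of standard normals increases the probability that all lie below given thresholds. After standardizing, we may thus compare with $\sqrt{1-C\epsilon}\,g_k+\sqrt{C\epsilon}\,g'$, where $g'$ and the $g_k$ are independent standard normals. This gives
\begin{align*}
\pi(s)\leq\mathbb{P}(g'<-\log K)+\Phi\big(s_0+C'/\log K\big)^{K-n}.
\end{align*}
Since $1-\Phi(s_0+C'/\log K)=\Omega((\log K)^{5/2}/K)$, both terms are $\exp(-\Omega(\log^2K))$. This range is therefore negligible.
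\end{proof}

\begin{lem}[Removing a repeated coordinate]
\label{lem:repeat}
If $\alpha_i\geq2$, then at every $x\in\mathbb{R}^K$,
\begin{align}
\partial^\alpha\Phi_G=-x_i\,\partial^{\alpha-e_i}\Phi_G-(\alpha_i-2)\,\partial^{\alpha-2e_i}\Phi_G-\sum_{k\neq i}G_{ik}\,\partial^{\alpha-e_i+e_k}\Phi_G. \label{eq:recursion}
\end{align}
\end{lem}

\begin{proof}
Conditioning on $\xi_i$ gives
\begin{align*}
\partial_i\Phi_G(x)=\varphi(x_i)\,\mathbb{P}(\xi_k-G_{ik}\xi_i\leq x_k-G_{ik}x_i\text{ for all }k\neq i).
\end{align*}
The second factor is constant in the direction $Ge_i$. Hence $\sum_kG_{ik}\partial_k\partial_i\Phi_G=-x_i\partial_i\Phi_G$. Apply $\partial^{\alpha-2e_i}$ and isolate the term $k=i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:deriv}}

Suppose $|\alpha|=n$ and $\alpha_i\geq2$. In~\eqref{eq:recursion}, the multi-index $\alpha-e_i$ has the same support as $\alpha$. So does $\alpha-2e_i$, unless its coefficient vanishes. In the sum, at most $n$ multi-indices have that support, and the others, of which there are at most $K$, have a support larger by one. Each coefficient in the sum is at most $\epsilon$ in absolute value. Together with Lemma~\ref{lem:distinct} for the multi-indices without repetitions, this yields
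\begin{align*}
\mathcal{B}(n,p)\leq\tO(1)+\mathcal{B}(n-1,p+1)+n\,\mathcal{B}(n-2,p)+(n+1)\epsilon\,\mathcal{B}(n,p).
\end{align*}
For large $K$, we have $(n+1)\epsilon\leq1/2$, so the last term can be absorbed into the left side. Induction on $n$, for all $p$, gives $\mathcal{B}(n,p)=\tO(1)$. \qed

\end{document}
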